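\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}

\title{Local Rules for Codes in Hamming Space: Optimality of the Gilbert--Varshamov Rate at Small Distance and Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A random code in $\Fq^n$ is $r$-local if every word decides whether to be a codeword by applying the same rule to independent random seeds placed within distance $r$ of it. We prove that there is an absolute constant $C$ such that, whenever $n/d\geq C$, $q\leq(n/d)^3$ and $r\leq d(n/d)^{1/4000}$, every $r$-local code of distance $d$ has expected size at most $n^C$ times the Gilbert--Varshamov (GV) bound. Radius $d-1$ suffices to attain the GV bound, so this determines the optimal rate of local codes for the radii in between. The range includes parameters at which algebraic-geometry codes are exponentially larger. A construction from BCH codes shows that the exponent $1/4000$ cannot be replaced by any number above $1/2$. These results give a precise form, for local rules in the stated range, to a suggestion of Waite and Aydin that exponential improvements on the GV bound need large-scale structure.
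\end{abstract}

\section{Introduction}

A code of length $n$ and distance $d$ over $\Fq$ is a subset of $\Fq^n$ in which distinct words are at Hamming distance $d_H$ at least $d$. We do not assume linearity. The largest size of such a code is $A_q(n,d)$. It is the independence number of the \textit{proximity graph} $\Gamma_{<d}(\Fq^n)$, which joins distinct words at distance less than $d$. We write $B(x,r)$ for the closed ball of radius $r$ about $x$, and $V(n,r)=\sum_{i\leq r}\binom ni(q-1)^i$ for its size.

The Gilbert--Varshamov (GV) bound is the inequality $A_q(n,d)\geq q^n/V(n,d-1)$. At relative distance $\delta<1-1/q$ it gives the rate $1-H_q(\delta)$, where $H_q$ is the $q$-ary entropy function. Jiang and Vardy \cite{JV} gained a factor of order $n$ for binary codes, and Vu and Wu \cite{VW} did so for other alphabets. The same gain was recently obtained for linear codes \cite{Saglam,YZ}. No exponential improvement is known for binary codes, but for large square $q$ the following theorem gives one.

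\begin{theorem}[Tsfasman, Vl\u{a}du\c{t}, Zink \cite{TVZ}]
\label{thm: TVZ}
If $q$ is a square prime power and $0<\delta<1$, then
\[
\limsup_{n\to\infty}\frac1n\log_qA_q(n,\lfloor\delta n\rfloor)\geq1-\delta-\frac1{\sqrt q-1}.
\]
\end{theorem}

Waite and Aydin \cite{WA} asked whether local features of the proximity graph could force an exponential improvement. They proved that every fixed graph occurs in it at least as often, to exponential order, as in a random graph of the same density. They took this as evidence that an improvement has to use large-scale structure. Their theorem excludes arguments that start from a shortage of some subgraph, but it gives no upper bound on the codes that local methods can produce.

We prove such an upper bound in the standard model of local randomized algorithms, also known as block factors of i.i.d.\ processes. Place independent \textit{seeds} $\omega_z$, uniform in $[0,1]$, at the words $z\in\Fq^n$. Given a measurable rule $F:[0,1]^{B(0,r)}\to\{0,1\}$, let
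\[
X=\bigl\{x\in\Fq^n:F\bigl((\omega_{x+v})_{v\in B(0,r)}\bigr)=1\bigr\}.
\]
If $X$ is almost surely a code of distance $d$, we call it an \textit{$r$-local code} of distance $d$. Its \textit{density} is $\mu=\Pr(x\in X)$, so its expected size is $\mu q^n$. The rule may use the coordinates and the field structure, and its running time is unrestricted. In particular, an anonymous randomized algorithm that finds an independent set of $\Gamma_{<d}(\Fq^n)$ in $k$ rounds of communication produces a $k(d-1)$-local code.

Our first goal is to show that the GV bound is nearly optimal in this model. Theorem \ref{thm: main} states that, for an absolute constant $C$,
\[
\mu\leq\frac{n^C}{V(n,d-1)}\qquad\text{whenever}\qquad\frac nd\geq C,\quad q\leq\Bigl(\frac nd\Bigr)^3,\quad r\leq d\Bigl(\frac nd\Bigr)^{1/4000}.
\]
Thus, for fixed $q$ and small fixed relative distance $\delta$, even $\lfloor\delta^{-1/4000}\rfloor$ rounds give no better rate than one round. This remains true at some parameters where Theorem \ref{thm: TVZ} beats the GV rate. Our second goal is to show how far such a theorem can extend. By Corollary \ref{cor: BCH}, it becomes false if $1/4000$ is replaced by a number above $1/2$.

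Limits of local algorithms for independent sets are well studied on trees and sparse random graphs \cite{GS,RV}. The proximity graph, however, contains exponentially large cliques when $d$ is linear in $n$. The closest earlier result we know is the entropy inequality of Cs\'oka, Harangi and Vir\'ag \cite{CHV}, which holds on any graph. It bounds the density in terms of the edge expansion of the sets of vertices that see a common seed. For $r\geq d/2$ these sets contain balls of radius $(d-1)/2$, which are cliques. On the proximity graph the resulting bound is therefore, roughly, no better than the sphere-packing bound. We follow \cite{CHV} in revealing the seeds one at a time, but we track weighted edges instead of entropies.

We write $|x|$ for the Hamming weight of $x$, and $\supp x$ for its set of nonzero positions. We assume $d\geq2$ and put $s=d-1$ throughout.

\section{Basic Results}

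\begin{remark}
\label{rmk: GV}
Select $x$ when $\omega_x$ is the smallest seed in $B(x,s)$. This familiar rule gives an $s$-local code of distance $d$ and density exactly $1/V(n,s)$.
\end{remark}

Our main tools apply to any finite metric space, so we set them up in general. Let $\Omega$ and $Z$ be finite sets. Let $(\omega_z)_{z\in Z}$ be independent seeds with values in standard Borel spaces, and give each seed a \textit{window} $W_z\subseteq\Omega$. A family $(Y_x)_{x\in\Omega}$ of $[0,1]$-valued random variables is \textit{local} if each $Y_x$ is a function of the seeds whose windows contain $x$. For an $r$-local code we have $\Omega=Z=\Fq^n$ and $W_z=B(z,r)$.

We reveal the seeds continuously. Identify $Z$ with $\{1,\dots,|Z|\}$, let $(\beta_u)_{0\leq u\leq|Z|}$ be a Brownian motion, and realize $\omega_z$ as a measurable function of $\beta_z-\beta_{z-1}$. We call the seed $z$ \textit{active} during $(z-1,z]$. Put $p_x=\E Y_x$, and let $M_x(u)$ be the conditional expectation of $Y_x$ given the path up to time $u$. This is a continuous martingale from $p_x$ to $Y_x$. By martingale representation,
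\[
dM_x=M_x\kappa_x\,d\beta,
\]
where $\kappa_x=0$ if $M_x=0$ or if $x$ is outside the active window. Apply It\^o's formula to $(M_x+\xi)\ln(M_x+\xi)$ and let $\xi\downarrow0$. For $p_x>0$ this gives the standard entropy identity (see \cite{Lehec})
\begin{equation}
\label{eq: entropy}
\E\int_0^{|Z|}M_x\kappa_x^2\,du=2\,\E\bigl[Y_x\ln(Y_x/p_x)\bigr]\leq2p_x\ln(1/p_x).
\end{equation}
A linear inequality with constant coefficients that holds almost surely for $(Y_x)$ also holds for $(M_x)$ at all times.

\begin{proposition}
\label{prop: first}
Let $G$ be a $D$-regular graph on $\Omega$ with $D\geq2$. Let $X$ be a random independent set whose indicators form a local family, with $\Pr(x\in X)=\mu$ for all $x$. Let $L\geq1$, and suppose each window has a linear order in which, almost surely, no vertex has more than $L$ earlier neighbors in $X$. Then
\[
\mu\leq\frac{15L(1+\ln D)^2}{D}.
\]
\end{proposition}

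\begin{proof}
We may assume $\mu\geq1/D$. Let $\varepsilon=1/\ln D$ and $\nu=1+\varepsilon$. For an edge $xy$, the drift of $(M_xM_y)^\nu$ is
\[
(M_xM_y)^\nu\Bigl(\frac{\nu\varepsilon}2(\kappa_x^2+\kappa_y^2)+\nu^2\kappa_x\kappa_y\Bigr).
\]
This is nonnegative unless both ends are in the active window. In that case let $x$ be the earlier end. Minimizing over $\kappa_x$ shows that the drift is at least $-\frac{\nu^3}{2\varepsilon}M_xM_y^\nu\kappa_y^2$. For fixed $y$, the numbers $M_x$ occurring here sum to at most $L$, while $M_y^\nu$ has drift $\frac{\nu\varepsilon}2M_y^\nu\kappa_y^2$. Hence
\[
\sum_{xy\in E(G)}(M_xM_y)^\nu+\frac{L\nu^2}{\varepsilon^2}\sum_yM_y^\nu
\]
is a submartingale. (To justify It\^o's formula at zero, use $M_x+\xi$ and let $\xi\downarrow0$.) The first sum vanishes at the final time, so $\frac12D\mu^{2\nu}\leq L(1+\ln D)^2\mu$. The result follows from $\mu^{2\varepsilon}\geq e^{-2}$.
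\end{proof}

\begin{corollary}
\label{cor: first}
Let $s\leq r$ and $s<n$, and put $D=\binom ns$. Every binary $r$-local code of distance $d$ has density at most $15(1+\ln D)^2\binom r{\lceil s/2\rceil}/D$.
\end{corollary}

\begin{proof}
Join words at distance exactly $s$, and order $B(z,r)$ by distance from $z$. An earlier neighbor of $y$ differs from $y$ in at least $\lceil s/2\rceil$ positions of $\supp(y-z)$. Two neighbors that share $\lceil s/2\rceil$ such positions are within distance $s$ of each other. So we can take $L=\binom r{\lceil s/2\rceil}$.
\end{proof}

When $d$ is linear in $n$, this bound exceeds the GV bound by an exponential factor, even for $r=s$. The factor arises because $L$ counts the inward neighbors in the code at the worst vertex. To remove it we must show that a rule cannot steer the edges toward such vertices.

\section{Edges That Survive Local Sampling}

A \textit{weighted graph} on $\Omega$ is a symmetric array $a_{xy}\in[0,1]$ with zero diagonal. Sums over $x,y$ run over ordered pairs. The next lemma says that, after local sampling, we can keep almost as much edge weight as independent sampling would give, while controlling degrees and codegrees. In our applications, an ordered edge is cheap for a seed when it points away from that seed.

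\begin{lemma}
\label{lem: sampling}
Let $\Lambda$ exceed a sufficiently large absolute constant, let $K>0$, and let $0<\theta\leq\varepsilon\leq\Lambda^{-2}$. Let $(Y_x)$ be a local family with $|\Omega|,|Z|\leq e^\Lambda$ and $p_x=\E Y_x\geq e^{-\Lambda}$, and let $a$ be a weighted graph. Suppose each seed $z$ assigns to each ordered pair a fixed cost $c_z(x,y)\in[\theta,\theta^{-3}]$. Call the pair \emph{cheap for $z$} if $c_z(x,y)<\theta^{-3}$. Assume the following for every $z$.
\begin{enumerate}
\item[(A)] The pairs $(x,y)$ and $(y,x)$ are never both cheap for $z$.
\item[(B)] $\sum_ya_{xy}p_y\leq K$ for all $x$, and $\sum_ya_{xy}c_z(x,y)p_y\leq\varepsilon K$ for all $x\in W_z$.
\item[(C)] Almost surely, $\sum_{x:\,(x,y)\text{ cheap for }z}a_{xy}Y_x\leq\theta^8K$ for all $y$.
\end{enumerate}
Then, on an extension of the probability space, there is a random weighted graph $w\leq a$ such that:
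\begin{enumerate}
\item[(i)] $\E\sum_{x,y}w_{xy}Y_xY_y\geq\sum_{x,y}a_{xy}p_xp_y-\frac1{10}K\sum_xp_x$.
\item[(ii)] $\sum_yw_{xy}Y_y\leq2K$ for all $x$, and $\sum_yw_{xy}c_z(x,y)Y_y\leq2\varepsilon K$ for all $z$ and $x\in W_z$.
\end{enumerate}
Suppose also that each $z$ has a fixed set $\mathcal T_z$ of triples $(x,y,x')$, closed under reversal. Assume that the triples of $\mathcal T_z$ with any given middle vertex have at most $I$ different end vertices, where $I\geq1$ and $I^2\theta\Lambda^2\leq\varepsilon^2$. Then we can also require:
\begin{enumerate}
\item[(iii)] For all $z$ and all $S\subseteq\Omega$,
\[
\sum_{\substack{(x,y,x')\in\mathcal T_z\\x,x'\in S}}w_{xy}w_{x'y}Y_y\leq\varepsilon K|S|+\sum_{\substack{(x,y,x')\in\mathcal T_z\\x,x'\in S}}a_{xy}a_{x'y}p_y.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let the weights decay while the seeds are revealed. With $z$ the active seed, set
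\[
k_{xy}=c_z(x,y)\kappa_x^2+c_z(y,x)\kappa_y^2,\qquad w_{xy}(u)=a_{xy}\exp\Bigl(-\int_0^uk_{xy}\Bigr).
\]
The integral can diverge only as $M_x$ or $M_y$ reaches zero. With $e^{-\infty}=0$, the weight is still absolutely continuous and $dw_{xy}=-w_{xy}k_{xy}\,du$. By (A) we have $c_z(x,y)c_z(y,x)\geq1$, and so
\begin{equation}
\label{eq: cross}
|\kappa_x\kappa_y|\leq k_{xy}/2.
\end{equation}

\medskip\noindent\textit{Step 1: a tail bound for degrees.}
Fix $x$, numbers $f_y\in[0,\theta^{-3}]$, and a number $K_0\geq\theta K$ with $\sum_ya_{xy}f_yp_y\leq K_0$. Let $g_y\geq0$ be progressively measurable processes with finite integrals. Define
\[
m_y=f_yw_{xy}M_y\exp\Bigl(-\int_0^ug_y\Bigr),\qquad U=\sum_ym_y,\qquad A=\int_0^u\sum_ym_y(k_{xy}+g_y).
\]
Then $dU=(\sum_ym_y\kappa_y)\,d\beta-dA$. Splitting according to whether $(y,x)$ is cheap for the active seed, and using (C), gives
\[
\sum_y\frac{m_y}{c_z(y,x)}\leq\theta^3U+\theta^{-1}\theta^{-3}\theta^8K\leq3\theta^3K_0
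\]
as long as $U\leq2K_0$. By Cauchy--Schwarz, during this time
\begin{equation}
\label{eq: qv}
\Bigl(\sum_ym_y|\kappa_y|\Bigr)^2\leq3\theta^3K_0\,\frac{dA}{du}.
\end{equation}
Therefore $\exp\bigl((U+A/2)/(3\theta^3K_0)\bigr)$, stopped when $U+A/2$ reaches $2K_0$, is a supermartingale. Since $U(0)\leq K_0$,
\begin{equation}
\label{eq: tail}
\Pr(U+A/2\text{ ever reaches }2K_0)\leq e^{-1/(3\theta^3)}.
\end{equation}

\medskip\noindent\textit{Step 2: a stopping time.}
We write $o$ for a fixed seed, to distinguish it from the active one. Let $N_o(y)$ be the set of ends of triples in $\mathcal T_o$ with middle vertex $y$. Let $\sigma_x=\sum_yw_{xy}M_y|\kappa_y|$. We apply Step 1 to three families of choices:
\begin{enumerate}
\item[(a)] $f_y=1$, $g_y=0$ and $K_0=K$, for every $x$;
\item[(b)] $f_y=c_o(x,y)$, $g_y=0$ and $K_0=\varepsilon K$, for every $o$ and $x\in W_o$;
\item[(c)] $f_y=1$, $g_y=g^o_y:=(12I\theta^3K^2)^{-1}\sum_{x'\in N_o(y)}\sigma_{x'}^2$ and $K_0=K$, for every $o$ and $x$.
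\end{enumerate}
If no triples are given, omit (c) and Step 3. Let $\tau$ be the first time that one of these processes $U+A/2$ reaches its level $2K_0$, or $|Z|$ if none does. By (a) and (b), up to time $\tau$ the inequalities in (ii) hold with $M$ in place of $Y$. In (a) we have $A(\tau)\leq4K$. Using \eqref{eq: qv} and $k_{xy}\geq\theta\kappa_y^2$, we get
\begin{equation}
\label{eq: a}
\int_0^\tau\sigma_x^2\leq12\theta^3K^2,\qquad\int_0^\tau\sum_yw_{xy}M_y\kappa_y^2\leq\frac{4K}\theta.
\end{equation}
The first bound shows that $\int_0^\tau g^o_y\leq1$. So the bound $A(\tau)\leq4K$ in (c) gives
\begin{equation}
\label{eq: c}
\int_0^\tau\sum_yw_{xy}M_yg^o_y\leq4eK.
\end{equation}

\medskip\noindent\textit{Step 3: codegrees.}
Fix $o$, and define symmetric matrices indexed by $\Omega$ by
\[
Q_{xx'}=\sum_{y:\,(x,y,x')\in\mathcal T_o}w_{xy}w_{x'y}M_y,\qquad H_{xx'}=\sum_{y:\,(x,y,x')\in\mathcal T_o}w_{xy}w_{x'y}M_y\kappa_y.
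\]
Let $R(u)=\int_0^uH\,d\beta$. The weights only decrease, so $Q(u)\leq Q(0)+R(u)$ entrywise. Hence, for every $S\subseteq\Omega$,
\begin{equation}
\label{eq: sets}
\mathbf1_S^\top Q(u)\mathbf1_S\leq\mathbf1_S^\top Q(0)\mathbf1_S+\lambda_{\max}(R(u))\,|S|.
\end{equation}
The absolute values in row $x'$ of $H$ sum to at most $I\sigma_{x'}$. Those in row $x$ of $H^2$ therefore sum to at most
\[
\sum_yw_{xy}M_y|\kappa_y|\sum_{x'\in N_o(y)}I\sigma_{x'}\leq\sqrt{12}\,I^2\theta^{3/2}K\sum_yw_{xy}M_y|\kappa_y|\sqrt{g^o_y}.
\]
Integrate and apply Cauchy--Schwarz with \eqref{eq: a} and \eqref{eq: c}. The operator norm of a symmetric matrix is at most its largest absolute row sum, so
\[
\Bigl\|\int_0^\tau H^2\Bigr\|\leq\sqrt{192e}\,I^2\theta K^2\leq v:=23I^2\theta K^2.
\]

We now use the exponential trace argument for matrix martingales (compare \cite{Tropp}). For symmetric $P$, the second derivative of $\tr\exp$ at $P$ in direction $H$ is at most $\tr(e^PH^2)$. In an eigenbasis of $P$, this is the inequality between the logarithmic and arithmetic means. By It\^o's formula, $\tr\exp\bigl(\lambda R-\frac{\lambda^2}2\int_0^uH^2\bigr)$ is then a nonnegative local supermartingale, starting at $|\Omega|$. Taking $\lambda=\varepsilon K/v$ gives
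\begin{equation}
\label{eq: matrix}
\Pr\bigl(\lambda_{\max}(R(\tau))\geq\varepsilon K\bigr)\leq|\Omega|\,e^{-\varepsilon^2K^2/(2v)}\leq e^{\Lambda-\Lambda^2/46}.
\end{equation}

\medskip\noindent\textit{Step 4: the total weight.}
Let $\Psi=\sum_{x,y}w_{xy}M_xM_y$. By \eqref{eq: cross} and (b), its drift before time $\tau$ is
\begin{align*}
\sum_{x,y}w_{xy}M_xM_y(\kappa_x\kappa_y-k_{xy})&\geq-3\sum_{x\in W_z}M_x\kappa_x^2\sum_yw_{xy}c_z(x,y)M_y\\
&\geq-6\varepsilon K\sum_xM_x\kappa_x^2.
\end{align*}
So \eqref{eq: entropy} gives $\E\Psi(\tau)\geq\Psi(0)-12\varepsilon\Lambda K\sum_xp_x$.

Let $\mathcal B$ be the union of the at most $3e^{2\Lambda}$ events \eqref{eq: tail} and the at most $e^\Lambda$ events \eqref{eq: matrix}. For large $\Lambda$ we have $\Pr(\mathcal B)\leq e^{-2\Lambda}$. Take $w=0$ on $\mathcal B$. Outside $\mathcal B$ we have $\tau=|Z|$, and we take $w=w(|Z|)$. Then (ii) holds, and (iii) follows from \eqref{eq: sets}. Finally, $\Psi(\tau)\leq2K|\Omega|\leq2Ke^\Lambda\sum_xp_x$, so
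\[
\E\sum_{x,y}w_{xy}Y_xY_y\geq\Psi(0)-(12/\Lambda+2e^{-\Lambda})K\sum_xp_x.
\]
This proves (i).
\end{proof}

We will apply Lemma \ref{lem: sampling} twice, before and after an intermediate stage at which the seeds are partly known. At that stage, a substantial part of the conditional probability must sit near a prescribed level. Revealing the seeds one by one need not produce such a stage, since different words can pass that level at different times. The next lemma uses a different way of revealing them.

We need the level-one inequality \cite{IMR}: if $f:\{-1,1\}^k\to\{0,1\}$ has mean $M>0$, then its degree-one Fourier coefficients satisfy
\begin{equation}
\label{eq: level}
\sum_i\widehat f(i)^2\leq2M^2\ln(1/M).
\end{equation}
Eldan, Wigderson and Wu \cite{EWW} made related use of it while revealing bits in random order.

\begin{lemma}
\label{lem: signals}
Let $\Lambda$ exceed a sufficiently large absolute constant, and let $q^n\leq e^{\Lambda/2}$. Let $X$ be an $r$-local code of density $\mu\geq e^{-\Lambda}$, and let $100\mu\leq m\leq1/100$. Then the seeds can be coupled with \emph{signals} $\zeta_z$, the pairs $(\omega_z,\zeta_z)$ being independent and identically distributed, so that $\pi_x=\Pr(x\in X\mid\zeta)$ satisfies
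\[
\E\bigl[\pi_x\mathbf1\{m/2\leq\pi_x\leq\Lambda^3m\}\bigr]\geq\mu/\Lambda^3.
\]
\end{lemma}

\begin{proof}
Let $J=\lceil\log_2(1/\mu)\rceil\leq2\Lambda$. Give each $z$ a list of $2^J$ independent uniform numbers, and $J$ fair bits that select $\omega_z$ from the list. Show all the lists at time $0$, and reveal each bit after an independent exponential time of mean $1$. Fix $x$, and let $M(u)$ be the conditional probability that $x\in X$ at time $u$.

Two independent selections from one list pick the same entry with probability $2^{-J}$, and otherwise give independent seeds. The Efron--Stein decomposition \cite[Chapter 8]{OD} therefore gives $\E M(0)^2\leq\mu^2+2^{-J}\mu\leq2\mu^2$. Let
\[
\varphi(v)=\begin{cases}0&v\leq m,\\(v-m)^2/(2m)&m\leq v\leq2m,\\v-3m/2&v\geq2m,\end{cases}\qquad\Phi(u)=\E\varphi(M(u)).
\]
Since $\varphi(v)\leq v^2/(2m)$, we have $\Phi(0)\leq\mu/100$. With probability at least $1/2$ all $Jq^n$ bits are revealed by time $\Lambda$, and this event is independent of the seeds. So $\Phi(\Lambda)\geq\mu\varphi(1)/2\geq0.49\mu$. Fix a time $u$ with $\Phi'(u)\geq\mu/(3\Lambda)$, and write $M=M(u)$.

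Revealing a hidden bit $i$ changes $M$ to $M\pm h_i$ with equal probabilities, where $0\leq h_i\leq M$. Thus
\[
\Phi'(u)=\E\sum_i\Delta_i,\qquad\Delta_i=\tfrac12\varphi(M+h_i)+\tfrac12\varphi(M-h_i)-\varphi(M).
\]
If $M<m/2$, then every $\Delta_i$ is zero. Otherwise \eqref{eq: level} gives $\sum_ih_i^2\leq2\Lambda M^2$. If $m/2\leq M\leq4m$, then $\Delta_i\leq h_i^2/(2m)$, so $\sum_i\Delta_i\leq16\Lambda m$. If $M>4m$, then $\Delta_i\leq3m/4$, and $\Delta_i=0$ unless $h_i>M/2$. At most $8\Lambda$ bits have $h_i>M/2$, so $\sum_i\Delta_i\leq6\Lambda m$. It follows that
\[
\Pr(M\geq m/2)\geq\frac{\mu}{48\Lambda^2m}.
\]
Markov's inequality gives $\Pr(M>\Lambda^3m)\leq\mu/(\Lambda^3m)$. Let $\zeta_z$ be the list at $z$ together with the bits of $z$ revealed by time $u$. The expectation in the statement does not depend on $x$, and it is at least $\frac\mu2\bigl(\frac1{48\Lambda^2}-\frac1{\Lambda^3}\bigr)\geq\mu/\Lambda^3$.
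\end{proof}

\section{Local Codes For The Hamming Case}

In this section two words are \textit{neighbors} if their distance is exactly $s$. Each word has $D=\binom ns(q-1)^s$ neighbors. Put
\[
t=n/r,\qquad b=t^{s/2000}.
\]
For $x\in W_z=B(z,r)$ and a neighbor $y$ of $x$, define the \textit{overlap}
\[
j_z(x,y)=|\supp(y-x)\cap\supp(x-z)|.
\]
Call $(x,y)$ \textit{outward for $z$} if $x\in W_z$, $y$ is a neighbor of $x$, and $j_z(x,y)\leq s/1000$. The last condition is equivalent to $t^{j_z(x,y)}\leq b^2$. Let $\mathcal T_z$ be the set of triples $(x,y,x')$ such that $(x,y)$ and $(x',y)$ are outward for $z$ and $d_H(x,x')\geq d$.

We need the following counts. The third says that an outward neighbor of one codeword is rarely an outward neighbor of another.

\begin{lemma}
\label{lem: counts}
Suppose that
\begin{equation}
\label{eq: range}
2\leq s\leq r\leq n/2,\qquad q\leq t^4,\qquad(3er/s)^s\leq b.
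\end{equation}
Then the following hold for every $z$.
\begin{enumerate}
\item[(1)] For $x\in W_z$, the average of $t^{j_z(x,y)}$ over the neighbors $y$ of $x$ is at most $b$.
\item[(2)] For $L\geq1$, any word $y$ has at most $bL^5$ neighbors $x\in W_z$ with $t^{j_z(x,y)}\leq L$.
\item[(3)] For $x\in W_z$ and any code $\mathcal C$ of distance $d$, at most $b^{-654}D$ triples $(x,y,x')\in\mathcal T_z$ have $x'\in\mathcal C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $z=0$ and write $j=j_0$.

(1) For a uniformly random neighbor $y$ we have $\E\binom{j(x,y)}i\leq\binom si(r/n)^i$. Hence
\[
\E\,t^{j(x,y)}=\sum_i(t-1)^i\,\E\binom{j(x,y)}i\leq2^s\leq b.
\]

(2) If such a neighbor exists, then $|y|\leq2r$. A neighbor $x$ with overlap $i$ is obtained from $y$ by setting $s-i$ positions of $\supp y$ to zero and changing $i$ other positions. The number of these is at most
\[
\binom{2r}{s-i}\binom niq^i\leq\frac{(2r)^{s-i}}{(s-i)!}\cdot\frac{r^i}{i!}\,(tq)^i.
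\]
Here $(tq)^i\leq t^{5i}\leq L^5$. Summing over $i$ gives at most $L^5(3r)^s/s!\leq bL^5$.

(3) Consider such a triple, and let $g$ be the number of positions $i$ with $x_i=x'_i=0\neq y_i$. The vectors $y-x$ and $y-x'$ are equal and nonzero at these positions. So $s<d_H(x,x')\leq2(s-g)$, and $g<s/2$. There are $s-j(x,y)$ positions with $x_i=0\neq y_i$. Of these, $g$ have $x'_i=0$, and at most $j(x',y)$ have $x'_i\notin\{0,y_i\}$. This leaves at least $s/2-s/500\geq s/3$ positions with $x_i=0\neq y_i=x'_i$.

Choose $h=\lceil s/3\rceil$ of these positions and set them to zero in both $y$ and $x'$, obtaining $\tilde y$ and $\tilde x$. Then $d_H(x,\tilde y)=s-h$, and $(\tilde x,\tilde y)$ is outward. By (2) with $L=b^2$, each $\tilde y$ leaves at most $b^{11}$ choices for $\tilde x$. Since $2h\leq s$, the word $x'$ is the only member of $\mathcal C$ within distance $h$ of $\tilde x$. Also $y=\tilde y+x'-\tilde x$. So $(\tilde x,\tilde y)$ determines the triple, and the number of triples is at most
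\[
b^{11}\binom n{s-h}(q-1)^{s-h}\leq b^{11}D\Bigl(\frac s{n-s}\Bigr)^h\leq b^{11}D\,2^st^{-s/3}\leq b^{-654}D.\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm: main}
There is an absolute constant $C$ with the following property. Suppose that
\[
n/d\geq C,\qquad q\leq(n/d)^3,\qquad r\leq d(n/d)^{1/4000}.
\]
Then every $r$-local code of distance $d$ in $\Fq^n$ has density at most $n^C/V(n,d-1)$.
\end{theorem}

\begin{proof}
Suppose $X$ is such a code, with density $\mu>n^C/V(n,s)$. We may increase $r$ to $\lfloor d(n/d)^{1/4000}\rfloor$. Then $1\leq r/s\leq2(n/d)^{1/4000}$ and $t\geq(n/d)^{3999/4000}$. For large $C$, this gives every inequality in \eqref{eq: range} other than $s\geq2$.

Let $\Lambda=n^2$, so that $q^n\leq n^{3n}\leq e^{\Lambda/2}$. We have $V(n,s)\leq nD$, and the Singleton bound gives $\mu\leq q^{-s}$. Therefore
\[
n^{C-1}<\mu D\leq\binom ns\leq t^s(er/s)^s\leq b^{2001}.
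\]
For large $C$, this shows that $s\geq2$, that $b\geq\Lambda^{27}$, and that $\mu D\geq\Lambda^{27}$. Keeping each codeword independently with a fixed probability preserves locality, because a seed can be split into two independent seeds. We may therefore assume that $\mu D=\Lambda^{27}$. Since $b^{2000}=t^s\leq D\leq q^n$, we then have $e^{-\Lambda/2}\leq\mu\leq b^{-1999}$.

Apply Lemma \ref{lem: signals} with $m=b^{-600}$, and put
\[
Y_x=\pi_x\mathbf1\{m/2\leq\pi_x\leq\Lambda^3m\},\qquad p=\E Y_x,\qquad K=pD.
\]
Then $p\geq\mu/\Lambda^3\geq e^{-\Lambda}$, $K\geq\Lambda^{24}$ and $Y_x\leq b^{-599}$. The family $(Y_x)$ is local, with the signals as its seeds and the same windows $W_z$.

\medskip\noindent\textit{Step 1: revealing the signals.}
Let $a$ be the adjacency matrix of the neighbor relation. We apply Lemma \ref{lem: sampling} with
\[
\varepsilon=b^{-1},\qquad\theta=b^{-25},\qquad I=b^{11},\qquad c_z(x,y)=\min\bigl\{b^{-2}t^{j_z(x,y)},\,b^{75}\bigr\}.
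\]
This formula defines the cost when $x\in W_z$ and $y$ is a neighbor of $x$. All other pairs have cost $b^{75}=\theta^{-3}$. A cheap pair thus has $t^{j_z(x,y)}<b^{77}$.

If $x,y\in W_z$ are neighbors, then $j_z(x,y)+j_z(y,x)\geq s$, since wherever $x$ and $y$ differ, one of them differs from $z$. As $t^s=b^{2000}$, condition (A) holds. Lemma \ref{lem: counts}(1) gives (B). By Lemma \ref{lem: counts}(2), the sum in (C) is at most $b^{386}b^{-599}\leq b^{-200}\leq\theta^8K$. The same part of the lemma shows that $I$ is a valid bound for the sets $\mathcal T_z$, and $I^2\theta\Lambda^2=b^{-3}\Lambda^2\leq\varepsilon^2$.

Here $\sum_{x,y}a_{xy}p^2=K\,\E\sum_xY_x$. So by (i), with positive probability
\begin{equation}
\label{eq: many}
\sum_{x,y}w_{xy}Y_xY_y>\frac K2\sum_xY_x.
\end{equation}
Fix signals and weights $w$ for which \eqref{eq: many}, (ii) and (iii) hold, and for which $X$ is a code of distance $d$ with conditional probability one. Let $P=\{x:Y_x>0\}$, which is nonempty by \eqref{eq: many}.

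\medskip\noindent\textit{Step 2: ordering the windows.}
Fix $z$ and $x\in W_z$. Apply Lemma \ref{lem: counts}(3) to $X$ and take the expectation given the signals. Every $x'\in P$ lies in $X$ with conditional probability at least $m/2$. So at most $(2/m)b^{-654}D\leq D/b$ triples $(x,y,x')\in\mathcal T_z$ have $x'\in P$. Write
\[
Q_z(x,x')=\sum_{y:\,(x,y,x')\in\mathcal T_z}w_{xy}w_{x'y}Y_y.
\]
By (iii), every $S\subseteq P\cap W_z$ satisfies $\sum_{x,x'\in S}Q_z(x,x')\leq2K|S|/b$. Repeatedly remove a vertex whose row sum within the remaining set is smallest, and list the vertices in the reverse order of removal. This gives a linear order $\prec_z$ on $P\cap W_z$ such that
\begin{equation}
\label{eq: order}
\sum_{x'\prec_zx}Q_z(x,x')\leq2K/b\qquad\text{for all }x\in P\cap W_z.
\end{equation}

For $x,y\in P$, call $(x,y)$ \textit{private for $z$} if it is outward for $z$ and
\[
\sum_{x'\prec_zx:\ (x,y,x')\in\mathcal T_z}w_{x'y}<1.
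\]
Private pairs have two properties. First, for $x\in P\cap W_z$,
\begin{equation}
\label{eq: out}
\sum_{y\in P:\ (x,y)\text{ not private for }z}w_{xy}Y_y\leq4K/b.
\end{equation}
Indeed, the pairs that are not outward have cost greater than $1$, so they contribute at most $2K/b$ by (ii). The outward pairs that are not private contribute at most $2K/b$ by \eqref{eq: order}. Second, for every code $\mathcal C$ of distance $d$ and every $y\in P$,
\begin{equation}
\label{eq: in}
\sum_{x\in\mathcal C\cap P:\ (x,y)\text{ private for }z}w_{xy}<2.
\end{equation}
To see this, let $x$ be the last vertex in the sum under $\prec_z$. Every other vertex $x'$ in the sum has $(x,y,x')\in\mathcal T_z$, so together they contribute less than $1$.

\medskip\noindent\textit{Step 3: revealing the seeds.}
Given the signals, the seeds $\omega_z$ are still independent. Keep $P$, $w$ and the private pairs fixed, and draw the seeds from this conditional law. The indicators $Y'_x=\mathbf1\{x\in X\}$, for $x\in P$, form a local family with windows $P\cap W_z$ and means $Y_x\geq m/2\geq e^{-\Lambda}$.

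Apply Lemma \ref{lem: sampling} to this family and the weighted graph $w$ restricted to $P$, with
\[
K'=2K,\qquad\varepsilon'=\Lambda^{-2},\qquad\theta'=\Lambda^{-3}.
\]
Each $z$ gives its private pairs the cost $\Lambda^{-3}$ and all other pairs the cost $\Lambda^9$. Private pairs were cheap in Step 1, so (A) holds. Condition (B) follows from (ii) of Step 1 and \eqref{eq: out}, because
\[
\Lambda^{-3}\cdot2K+\Lambda^9\cdot4K/b\leq\varepsilon'K'.
\]
Condition (C) follows from \eqref{eq: in}, because $(\theta')^8K'=2K/\Lambda^{24}\geq2$. By (i) and \eqref{eq: many}, we obtain a random weighted graph $w'\leq w$ with
\[
\E\sum_{x,y\in P}w'_{xy}Y'_xY'_y\geq\Bigl(\frac12-\frac15\Bigr)K\sum_xY_x>0.
\]
So with positive probability $X$ contains two words at distance $s=d-1$. This is a contradiction.
\end{proof}

\begin{corollary}
\label{cor: rate}
Let $C$ be as in Theorem \ref{thm: main}. Fix $q$, a number $0<\delta\leq\min\{1/C,q^{-1/3}\}$, and a number $\rho$ with $\delta\leq\rho<\delta^{3999/4000}$. The supremum of the expected sizes of $\lfloor\rho n\rfloor$-local codes of distance $\lfloor\delta n\rfloor$ is
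\[
q^{(1-H_q(\delta))n+O(\log n)}.
\]
If $q$ is a sufficiently large square and $\delta=q^{-1/3}$, then $A_q(n,\lfloor\delta n\rfloor)$ is exponentially larger than this for infinitely many $n$.
\end{corollary}

\begin{proof}
The first statement follows from Theorem \ref{thm: main}, Remark \ref{rmk: GV} and Stirling's formula. For $\delta=q^{-1/3}$ and $q\to\infty$ we have $H_q(\delta)\geq\delta\log_q((q-1)/\delta)=(4/3-o(1))\delta$. The rate in Theorem \ref{thm: TVZ} is $1-(1+o(1))\delta$.
\end{proof}

\section{Lower Bounds}

Some restriction on the radius is necessary, because a rule with a large window can copy pieces of a good code. The construction below uses the random clustering idea of Linial and Saks \cite{LS}.

\begin{proposition}
\label{prop: copy}
For $s\leq r\leq n$ there is an $r$-local code of distance $d$ with density
\[
\frac{A_q(n,d)}{q^n}\cdot\frac{V(n,r-s)}{V(n,r)}.
\]
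\end{proposition}

\begin{proof}
Let $\mathcal C$ be an optimal code. From each seed extract a uniform priority in $[0,1]$ and an independent uniform vector $v_z\in\Fq^n$. Let $z(x)$ be the word of least priority in $B(x,r)$. Select $x$ if $d_H(x,z(x))\leq r-s$ and $x-z(x)+v_{z(x)}\in\mathcal C$. This has the stated probability.

Suppose $x$ and $y$ are selected and $d_H(x,y)\leq s$. Then $z(x)\in B(y,r)$ and $z(y)\in B(x,r)$, so $z(x)=z(y)$. Hence $x$ and $y$ lie in one translate of $\mathcal C$, and $x=y$.
\end{proof}

\begin{corollary}
\label{cor: BCH}
Fix $d=2k+1$ and $1/2<\gamma\leq1$. As $n\to\infty$, there are binary $\lfloor n^\gamma\rfloor$-local codes of distance $d$ with density $\Omega\bigl(n^{(2\gamma-1)k}\bigr)/V(n,d-1)$. Consequently, Theorem \ref{thm: main} fails for every $C$ if $1/4000$ is replaced by a number greater than $1/2$.
\end{corollary}

\begin{proof}
Shortened BCH codes give $A_2(n,2k+1)\geq2^n/(2n)^k$ (see \cite{MS}). Since $\binom ni\leq\frac{n-i+1}iV(n,i-1)$, we have $V(n,i-1)/V(n,i)\geq i/(n+1)$. With $r=\lfloor n^\gamma\rfloor$, Proposition \ref{prop: copy} gives density at least
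\[
(2n)^{-k}\Bigl(\frac{r-2k}{n+1}\Bigr)^{2k}=\Omega\bigl(n^{(2\gamma-3)k}\bigr),
\]
while $V(n,2k)=\Theta(n^{2k})$. For the last statement, note that $r\leq d(n/d)^\gamma$ and take $k>C/(2\gamma-1)$.
\end{proof}

In the other direction, for fixed $d=2k+1$ and $0<\gamma\leq1$, Corollary \ref{cor: first} bounds the density of a binary $\lfloor n^\gamma\rfloor$-local code by $n^{(\gamma-2)k+o(1)}$. Reaching the BCH density $\Theta(n^{-k})$ therefore requires radius $n^{1-o(1)}$.

\section{Concluding Remarks}

In the range of Theorem \ref{thm: main}, a local rule can improve on the GV bound by at most a polynomial factor. This holds although the rule may consult exponentially many seeds and may contain an optimal code in its description. Corollary \ref{cor: rate} shows that locality is what causes the limitation, since larger codes exist at some of the same parameters.

The theorem gives no upper bound on $A_q(n,d)$ itself. It does not cover procedures with long chains of dependence, such as the random greedy algorithm run to completion. Its constant $C$ is very large, and we have made no attempt to optimize either $C$ or the exponent $1/4000$. We leave the following questions open.

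\begin{enumerate}
\item The Critical Radius: The supremum of the exponents that can replace $1/4000$ in Theorem \ref{thm: main} lies between $1/4000$ and $1/2$. Is it $1/2$?
\item Larger Distances: Is the GV rate optimal for binary $(d-1)$-local codes at every relative distance below $1/2$?
\item Finite Dependence: Does Theorem \ref{thm: main} hold for all translation-invariant random codes whose restrictions to sets more than $2r$ apart are independent?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{CHV}
E.~Cs\'oka, V.~Harangi, and B.~Vir\'ag,
\newblock Entropy and expansion,
\newblock arXiv:1811.09560, 2018.

\bibitem{EWW}
R.~Eldan, A.~Wigderson, and P.~Wu,
\newblock An optimal ``it ain't over till it's over'' theorem,
\newblock \emph{Proceedings of the 55th ACM Symposium on Theory of Computing}, 2023.

\bibitem{GS}
D.~Gamarnik and M.~Sudan,
\newblock Limits of local algorithms over sparse random graphs,
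\newblock \emph{Annals of Probability} \textbf{45} (2017).

\bibitem{IMR}
R.~Impagliazzo, C.~Moore, and A.~Russell,
\newblock An entropic proof of Chang's inequality,
\newblock \emph{SIAM Journal on Discrete Mathematics} \textbf{28} (2014).

\bibitem{JV}
T.~Jiang and A.~Vardy,
\newblock Asymptotic improvement of the Gilbert--Varshamov bound on the size of binary codes,
\newblock \emph{IEEE Transactions on Information Theory} \textbf{50} (2004).

\bibitem{Lehec}
J.~Lehec,
\newblock Representation formula for the entropy and functional inequalities,
\newblock \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} \textbf{49} (2013).

\bibitem{LS}
N.~Linial and M.~Saks,
\newblock Low diameter graph decompositions,
\newblock \emph{Combinatorica} \textbf{13} (1993).

\bibitem{MS}
F.~J. MacWilliams and N.~J.~A. Sloane,
\newblock \emph{The Theory of Error-Correcting Codes},
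\newblock North-Holland, 1977.

\bibitem{OD}
R.~O'Donnell,
\newblock \emph{Analysis of Boolean Functions},
\newblock Cambridge University Press, 2014.

\bibitem{RV}
M.~Rahman and B.~Vir\'ag,
\newblock Local algorithms for independent sets are half-optimal,
\newblock \emph{Annals of Probability} \textbf{45} (2017).

\bibitem{Saglam}
M.~Saglam,
\newblock Linear codes exceeding the Gilbert--Varshamov bound,
\newblock arXiv:2612.08065, 2026.

\bibitem{Tropp}
J.~A. Tropp,
\newblock Freedman's inequality for matrix martingales,
\newblock \emph{Electronic Communications in Probability} \textbf{16} (2011).

\bibitem{TVZ}
M.~A. Tsfasman, S.~G. Vl\u{a}du\c{t}, and Th.~Zink,
\newblock Modular curves, Shimura curves, and Goppa codes, better than Varshamov--Gilbert bound,
\newblock \emph{Mathematische Nachrichten} \textbf{109} (1982), 21--28.

\bibitem{VW}
V.~Vu and L.~Wu,
\newblock Improving the Gilbert--Varshamov bound for $q$-ary codes,
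\newblock \emph{IEEE Transactions on Information Theory} \textbf{51} (2005).

\bibitem{WA}
L.~Waite and N.~Aydin,
\newblock Combinatorial bounds for codes over metric spaces: Ramsey-Sidorenko thresholds and subgraph counts,
\newblock arXiv:2607.27098, 2026.

\bibitem{YZ}
C.~Yuan and R.~Zhu,
\newblock A $\Theta(n)$-multiplicative improvement of the Gilbert-Varshamov bound for linear and quantum codes,
\newblock arXiv:2611.16447, 2026.

\end{thebibliography}

\end{document}
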